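# Enforcing Approximate Pre-Opacity by Public Deterministic Feedback: A Tight Law for Gain, Precision and Lead Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate $K$-step pre-opacity requires that an intruder with measurement precision $\delta$ can never be certain, $K$ steps ahead, that a secret state will be visited. We study its enforcement by a deterministic controller that the intruder knows. The plant is Lipschitz, and some input direction acts strictly monotonically, at a uniform rate, on a linear function of the next state. The intruder sees the whole state up to $\delta$. A given control task and the secrecy requirement must both hold with a margin, under every small disturbance known to the intruder. Let $r$ be the number of steps that a Lipschitz controller with a secret key needs to cancel a visit while still performing the task. If $1\le r\le K$, we prove that the finest precision that a keyless controller of large Lipschitz gain $L$ can withstand is of order exactly $L^{-(K-r+1)}$. This holds for arbitrary tasks and without stability assumptions, and an explicit feedback attains it. In contrast, on exponentially incrementally stable plants, deterministic grid-based controllers cannot robustly hide a recurrent visit from a sufficiently precise intruder, for any $K$. For state–input constraints, an observer-free fixed-point condition characterizes enforceability at all precisions with unrestricted gain. It also determines $r$ for linear plants with convex constraints and a convex non-secret set.

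**Index Terms.** Opacity, Controller Synthesis, Nonlinear Systems, Fundamental Limits.

## I. Introduction

A cyber-physical system can disclose its plans simply by moving. An observer who knows the dynamics and the control law may infer a sensitive action well before it takes place. Opacity is the standard formal language for such information leaks; see the surveys [4], [5]. Pre-opacity, introduced for discrete-event systems in [2], is the variant that protects future behavior. Hou, Liu, Yin and Zamani [1] combined it with the finite-precision intruder of [3]. They showed how to verify the resulting property for incrementally stable systems, and left its enforcement for general control systems as future work.

Several neighboring synthesis problems have been studied. For finite systems with exact observations, unpredictable controllers are synthesized in [6], and nondeterministic supervisors are known to be strictly stronger than deterministic ones for opacity [7]. For continuous plants, approximate initial-state opacity is enforced through abstractions in [8]. Barrier functions are used in [9] for initial-state and infinite-step opacity, against an intruder who does not know the controller. Probabilistic notions of unpredictability and goal obfuscation are treated in [10], [11].

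These works leave a basic difficulty untouched. The plants of [1] are deterministic. Under a deterministic public controller, the initial state fixes the whole future. If the intruder measures the full state, the only thing hidden is the part of the state below its resolution. Can this hide an intention forever, and at what cost?

**Our contribution.** We answer this question for Lipschitz plants with one monotone input direction (Assumption 1). The intruder measures the full state, and enforcement is understood robustly (Definition 2). The answer depends on one integer, the *reaction time* $r$. It is defined by a design problem for Lipschitz controllers with a secret key, in which no intruder or state estimate appears.

Our main result, Theorem 3, concerns the finest precision $\delta^*$ that a keyless controller of gain $L$ can withstand. For $1\le r\le K$ and a fixed small robustness margin,
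$$
\delta^*=\Theta\big(L^{-(K-r+1)}\big)\qquad(L\to\infty).
$$
Thus a secret key can be replaced by gain, and the least gain needed is of order $\delta^{-1/(K-r+1)}$. The upper bound comes from an explicit feedback that extracts keys from the fine scale of the state. The lower bound covers controllers with unbounded memory. It converts any controller that beats the bound into a keyed controller with a shorter reaction time.

Two further results complete the picture. For exponentially incrementally stable plants whose task forces recurrent visits, Theorem 4 shows that deterministic grid-based controllers fail whenever $\delta$ is below the margin. For state–input constraints, Theorem 5 characterizes enforceability at all precisions with unrestricted gain, and determines $r$ in the linear convex case.

Some ingredients are classical. Small sawtooth feedback is used to create chaos in [12], and sensitivity is used for steering in [13]. Nested interval arguments go back at least to [14]. That chaotic systems can imitate random ones at finite precision is a theme of [15], and chaotic generators are used for privacy in [16]. The new points are to steer from every history of a possibly underactuated and unstable plant while preserving a task, and to prove the matching converse.

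## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the infinity norm of a vector, and for the supremum of the norms of the entries of a tuple or sequence. For a set $V$ of vectors or sequences, let
$$
V^{\theta}=\{x:\operatorname{dist}(x,V)\le\theta\},\qquad
V^{-\theta}=\{x:\ \|x'-x\|\le\theta\Rightarrow x'\in V\}.
$$
A box is a product of nondegenerate compact intervals, and $\operatorname{span}$ denotes its shortest side length. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [1].

### B. System Model

We consider the plant
$$
x_{k+1}=f(x_k,u_k)+d_k,\qquad x_0\in X_0, \tag{1}
$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $X_0$ is a box. For some $\ell\ge1$,
$$
\|f(x,u)-f(x',u')\|\le \ell\,(\|x-x'\|+\|u-u'\|).
$$
A *run under $d$* is an infinite sequence $(x_k,u_k)_{k\ge0}$ satisfying (1). The *secret* is a nonempty set $\mathbb S\subseteq\mathbb R^n$. The *task* is an arbitrary set $\Phi$ of state–input sequences. It may encode state and input constraints, deadlines, or a temporal logic formula.

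**Assumption 1.** There are $b>0$, $e\in\mathbb R^m$ with $\|e\|=1$, and $c\in\mathbb R^n$ with $\sum_i|c_i|=1$, such that
$$
c^\top\big(f(x,u+se)-f(x,u)\big)\ge bs\qquad\text{for all }x,\ u\text{ and }s\ge0 .
$$

This holds, for example, for every plant $f(x,u)=F(x)+Bu$ with $B\ne0$. Note that $b\le\ell$.

### C. Enforcement of Approximate Pre-Opacity

**Definition 1 ([1]).** A set of runs is *$K$-step $\delta$-approximate pre-opaque* for a secret $\mathbb S$ and an output map $h$ if the following holds. For each run $x$ in the set and each $T\ge K$, the set contains a run $x'$, called a *witness*, with
$$
\|h(x_k)-h(x'_k)\|\le\delta\quad(0\le k\le T-K),\qquad x'_T\notin\mathbb S .
$$

The definition in [1] quantifies over all lead times $t\ge K$. The two forms agree for nonblocking systems, because a witness for lead time $K$ also serves for every longer lead time to the same $T$. Except in Corollary 1, we take $h$ to be the identity. Pre-opacity for this output implies pre-opacity for every $1$-Lipschitz output.

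A *controller* $\kappa$ is a sequence of maps $u_k=\kappa_k(x_0,\dots,x_k)$. It has *gain $L$* if every $\kappa_k$ is $L$-Lipschitz. It is *memoryless* if $\kappa_k$ depends only on $x_k$, and *static* if it is also independent of $k$.

**Definition 2.** Let $\rho>0$. A controller is *$(K,\delta,\rho)$-enforcing* if, for each fixed $d$ with $\|d\|\le\rho$,

1. all its runs under $d$ lie in $\Phi^{-\rho}$; and
2. the set of its runs under $d$ is $K$-step $\delta$-approximate pre-opaque for $\mathbb S^{\rho}$.

We let $\delta^*(K,L,\rho)\in[0,\infty]$ be the infimum of all $\delta$ for which such a controller of gain $L$ exists.

The witness uses the same controller and the same disturbance as the true run. In other words, the designer knows the plant only up to $\rho$, and may not assume that the intruder shares this ignorance.

We say that the task *forces the secret* if, for every $\rho>0$, every run in $\Phi^{-\rho}$ under a disturbance with $\|d\|\le\rho$ visits $\mathbb S$ infinitely often.

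### D. Keyed Controllers and Reaction Time

A *keyed controller* $g$ is a sequence of maps
$$
u_k=g_k(x_0,\dots,x_k;\,w_0,\dots,w_k),\qquad w_i\in[-1,1]^p,
$$
with a common Lipschitz constant $G\ge1$. The keys $w_i$ are chosen freely, and the dimension $p$ is arbitrary. The controller is memoryless if $g_k$ depends only on $(x_k,w_k)$, and static if it is also independent of $k$.

**Definition 3.** Let $0\le r\le K$. A keyed controller is *$(K,r,\rho)$-evasive* if, for each $d$ with $\|d\|\le\rho$,

1. all its runs under $d$, with any keys, lie in $\Phi^{-\rho}$; and
2. for each such run and each $T\ge K$, the keys $w_{T-r},\dots,w_{T-1}$ can be changed so that the resulting run has $x_T\notin\mathbb S^\rho$.

The *reaction time* $r(K)$ is the least $r$ for which such a controller exists for some $\rho>0$. If there is none, $r(K)=\infty$.

A $(K,r,\rho)$-evasive controller remains evasive when $K$ is increased, or when $r$ is increased up to $K$.

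## III. Enforcement of Pre-Opacity by Folding Feedback

In this section we remove the key from a keyed controller $g$. Assumption 1 is in force throughout.

### A. Construction of the Feedback

Fix an accuracy $\sigma>0$ and put
$$
\gamma=\frac{b\sigma}{4\ell(1+G)},\qquad A=\max\{n,\ 1+2\ell/b\}.
$$
Then $\gamma\le\sigma/8$ and $G\gamma\le\sigma/4$.

Choose a periodic $\gamma$-Lipschitz curve $\Gamma:\mathbb R\to[-1,1]^p$ that tours a finite $\sigma$-net of the cube and rests for time $2$ at each net point. Let $P$ be its period. It has the following property.

**(N)** For every key $w$, every closed interval of length $P+2$ contains a closed interval of length $2$ on which $\|\Gamma-w\|\le\sigma$.

Let $Z(s)=\operatorname{dist}(s,2\mathbb Z)\in[0,1]$ be the triangle wave. On an interval of length $D\le2$, the oscillation of $Z$ is at least $D/2$. Indeed, the interval either contains two integers or splits into at most two pieces on which $Z$ has slope $\pm1$.

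Given $L$, set $M=L/(2\sigma)$ and $\lambda=b\sigma M/4=bL/8$. The *folding feedback* is
$$
\begin{aligned}
s_k&=M\,c^\top x_k,\qquad w_k=\Gamma(s_k),\\
u_k&=g_k(x_0,\dots,x_k;w_0,\dots,w_k)+\sigma Z(s_k)\,e .
\end{aligned} \tag{2}
$$
It is deterministic, and it is memoryless or static whenever $g$ is. We take $L$ so large that
$$
2\lambda>P+2,\qquad \frac{A(P+2)}{M}\le\gamma,\qquad M\operatorname{span}(X_0)\ge2n(P+2). \tag{3}
$$
In particular $\gamma M\ge A\ge1$. Hence (2) has Lipschitz constant at most $(G\gamma+\sigma)M\le L$.

Write $\bar u_k$ for the value of $g_k$ in (2). Moving the last term of (2) into the disturbance gives the following fact.

**(R)** If $(x,u)$ is a run of (2) under $d$, then $(x,\bar u)$ is a run of $g$, with keys $\Gamma(s_k)$, under some $\tilde d$ with $\|\tilde d-d\|\le\ell\sigma$.

### B. Expansion and Steering

Fix $d$. Then $x_k$ and $s_k$ are continuous functions of the initial state. Choose a coordinate $i$ with $|c_i|\ge1/n$. A *segment* means a closed line segment in $X_0$ parallel to this axis. For a segment $J$, let $D_k(J)$ be the length of the interval $s_k(J)$.

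The closed loop may fold a segment many times, so two given points need not separate. The next lemma shows that the image as a whole must grow, and that its extent in the single coordinate $s_k$ controls all other coordinates.

**Lemma 1.** Suppose that $D_k(J)\le2$ for all $k<N$. Then
$$
D_{k+1}(J)\ge\lambda D_k(J)\quad(k<N),\qquad
\operatorname{diam}x_k(J)\le \frac{A}{M}D_k(J)\quad(k\le N).
$$

*Proof.* The diameter bound holds at $k=0$ because $|c_i|\ge1/n$. Suppose the claims hold up to time $k<N$. In particular $D_0\le\dots\le D_k$.

Take two runs $x,x'$ starting in $J$. Up to time $k$, their states differ by at most $AD_k/M\le\gamma D_k$, and their keys differ by at most $\gamma D_k$. Hence $\|\bar u_k-\bar u_k'\|\le G\gamma D_k$. Order the runs so that $z=Z(s_k)\ge z'=Z(s_k')$. Then
$$
x_{k+1}-x'_{k+1}=f(x_k,\bar u_k+\sigma ze)-f(x_k,\bar u_k+\sigma z'e)+E, \tag{4}
$$
where $\|E\|\le\ell(1+G)\gamma D_k=b\sigma D_k/4$. Multiplying by $c^\top$ and using Assumption 1 gives
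$$
D_{k+1}/M\ \ge\ b\sigma(z-z')-b\sigma D_k/4 . \tag{5}
$$

Since $D_k\le2$, some pair of runs has $z-z'\ge D_k/2$. For that pair, (5) yields $D_{k+1}/M\ge b\sigma D_k/4$. This is the growth claim.

For an arbitrary pair we now have $\|E\|\le D_{k+1}/M$, and (5) gives $\sigma(z-z')\le 2D_{k+1}/(bM)$. By (4),
$$
\|x_{k+1}-x'_{k+1}\|\le(2\ell/b+1)D_{k+1}/M\le AD_{k+1}/M .\qquad\blacksquare
$$

We next show that a tiny change of the past can produce any future key sequence.

**Lemma 2.** Let $x$ be a run of (2) under $d$ with keys $w$. Let $N\ge0$, and let $w_N^*,w_{N+1}^*,\dots$ be arbitrary keys. Then there is a run $x'$ of (2) under $d$, with keys $w'$, such that

1. $\|x_k'-x_k\|\le \dfrac{A(P+2)}{M}\lambda^{k-N}\le\sigma$ for $k\le N$;
2. $\|w_k'-w_k\|\le\sigma$ for $k<N$; and
3. $\|w_k'-w_k^*\|\le\sigma$ for $k\ge N$.

*Proof.* The point $x_0$ is an endpoint of a segment of length $\operatorname{span}(X_0)/2$. Let $J(\tau)$ be its subsegment of length $\tau$ starting at $x_0$. The function
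$$
\tau\mapsto\max\Big\{\frac{D_0(J(\tau))}{2},\dots,\frac{D_{N-1}(J(\tau))}{2},\frac{D_N(J(\tau))}{P+2}\Big\}
$$
is continuous and vanishes at $0$. It is at least $1$ at full length, since there $D_0\ge P+2$ by (3). Choose $J=J(\tau)$ where it equals $1$.

Lemma 1 applies to $J$. If $D_k(J)=2$ for some $k<N$, then $D_N(J)\ge2\lambda>P+2$, which is impossible. Hence $D_N(J)=P+2$. By Lemma 1 and (3), every run starting in $J$ satisfies claim 1. It also satisfies claim 2, since $2\gamma\le\sigma$.

We now construct segments $J=J_N\supseteq J_{N+1}\supseteq\cdots$ with
$$
D_i(J_k)\le2\quad(i<k),\qquad D_k(J_k)\ge P+2 .
$$
Given $J_k$, property (N) provides an interval $I\subseteq s_k(J_k)$ of length $2$ on which $\|\Gamma-w_k^*\|\le\sigma$. Choose a closest pair of points of $J_k$ that $s_k$ maps to the two endpoints of $I$. Let $J_{k+1}$ be the segment between them.

The intermediate value theorem gives $s_k(J_{k+1})=I$. Thus $D_k(J_{k+1})=2$, and Lemma 1 gives $D_{k+1}(J_{k+1})\ge2\lambda>P+2$. This completes the induction. Any point of the nonempty intersection $\bigcap_kJ_k$ starts a run satisfying claim 3. $\blacksquare$

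### C. Removal of the Key

**Theorem 1.** Suppose that Assumption 1 holds and that $g$ is $(K_0,r,\rho)$-evasive with $1\le r\le K_0$. There are $\sigma,C,L_0>0$ such that, for every $L\ge L_0$, the feedback (2) has gain $L$ and is $(K,\delta_K,\rho/2)$-enforcing for all $K\ge K_0$ simultaneously, where
$$
\delta_K=\frac CL\Big(\frac{8}{bL}\Big)^{K-r}.
$$

*Proof.* Take $\sigma=\frac\rho2\,(\ell(G+3))^{-r}$, and choose $L_0$ so that (3) holds for $L\ge L_0$. Let $\|d\|\le\rho/2$, and let $(x,u)$ be a run of (2) under $d$.

Since $\ell\sigma\le\rho/2$, fact (R) makes $(x,\bar u)$ a run of $g$ under some $\tilde d$ with $\|\tilde d\|\le\rho$. So $(x,\bar u)\in\Phi^{-\rho}$. As $\|u-\bar u\|\le\sigma\le\rho/2$, we get $(x,u)\in\Phi^{-\rho/2}$.

Now let $T\ge K\ge K_0$ and $N=T-r$. By evasiveness, $g$ has a run $x^*$ under $\tilde d$, with keys $w^*$, such that
$$
w_k^*=w_k\ \ (k<N),\qquad x_k^*=x_k\ \ (k\le N),\qquad x_T^*\notin\mathbb S^\rho .
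$$
Let $x'$ be the run given by Lemma 2 for $x$, $N$ and $w^*$. All its keys are within $\sigma$ of $w^*$.

Put $\varepsilon_k=\max\{\sigma,\max_{i\le k}\|x_i'-x_i^*\|\}$, so that $\varepsilon_N=\sigma$. For $k\ge N$, the inputs of $x'$ and $x^*$ differ by at most $G\varepsilon_k+\sigma$, and their disturbances by at most $\ell\sigma$. Therefore
$$
\|x'_{k+1}-x^*_{k+1}\|\le\ell(\varepsilon_k+G\varepsilon_k+\sigma)+\ell\sigma\le\ell(G+3)\varepsilon_k .
$$
It follows that $\varepsilon_T\le\rho/2$, so $x_T'\notin\mathbb S^{\rho/2}$.

Finally, for $k\le T-K=N-(K-r)$, Lemma 2 gives
$$
\|x_k'-x_k\|\le\frac{A(P+2)}{M}\lambda^{-(K-r)}=\delta_K,\qquad C=2\sigma A(P+2).
$$
Hence $x'$ is the required witness. $\blacksquare$

The same feedback also applies to verification results such as those of [1], which treat the input as a free hidden signal. Under incremental stability, that signal can be replaced by a public feedback, for any Lipschitz output.

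**Corollary 1.** Suppose that Assumption 1 holds, that $g$ is static, and that any two runs of $g$ satisfy
$$
\|x_k-x_k'\|\le\beta(\|x_0-x_0'\|,k)+\alpha(\|(w,d)-(w',d')\|)
$$
for some $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$. Let $\varepsilon>0$, and let $h$ be $\ell_h$-Lipschitz. Suppose that the undisturbed runs of $g$ are $K$-step $\delta$-approximate pre-opaque for $\mathbb S^\varepsilon$ and $h$. Then there is a static Lipschitz feedback (2) whose runs, under each sufficiently small $d$, are $K$-step $(\delta+2\ell_h\varepsilon)$-approximate pre-opaque for $\mathbb S$ and $h$.

*Proof.* Choose $\sigma$ with $\beta(\sigma,0)+\alpha((1+\ell)\sigma)\le\varepsilon$. Let (3) hold and let $\|d\|\le\sigma$. By (R), every state sequence of (2) is within $\varepsilon$ of an undisturbed state sequence of $g$. By (R) and Lemma 2 with $N=0$, the converse also holds. Given a run of (2), pass to a nearby run of $g$, take its witness, and pass back. The triangle inequality finishes the proof. $\blacksquare$

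## IV. Fundamental Limits of Deterministic Controllers

### A. Optimality of the Gain

We now reverse Theorem 1. If $L^j\delta$ is small, a witness stays near the true run for $j$ steps after the last observation. It must then avoid the secret within the remaining $K-j$ steps. The next proof builds a keyed controller that can switch to such a witness from any of its own histories.

**Theorem 2.** Let $\kappa$ be $(K,\delta,\rho)$-enforcing with gain $L\ge1$. Let $1\le j\le K$; if $\kappa$ is memoryless, $j=0$ is also allowed. If
$$
\delta\le\frac{\rho}{6\,\ell^{K+1}(2L)^{j}}, \tag{6}
$$
then a $(K,K-j,\rho/2)$-evasive keyed controller exists. It can be taken memoryless if $\kappa$ is.

*Proof.* Put $\eta=\rho/(6\ell)$, and let $\pi$ be the coordinatewise projection onto $X_0$. With keys $(w_k,v_k)\in[-1,1]^{n+m}$, define
$$
y_0=\pi(x_0+\eta w_0),\qquad y_k=x_k+\eta w_k\ \ (k\ge1),
$$
$$
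g_k=\kappa_k(y_0,\dots,y_k)+\eta v_k .
$$
These maps are uniformly Lipschitz, and memoryless if $\kappa$ is. We call $y$ the virtual history.

*The task.* Consider a run $(x,u)$ of $g$ with $\|d\|\le\rho/2$. Set
$$
\tilde d_k=y_{k+1}-f\big(y_k,\kappa_k(y_0,\dots,y_k)\big).
$$
Then $\|\tilde d-d\|\le\eta+2\ell\eta\le\rho/2$. So $y$, with the inputs of $\kappa$, is a run of $\kappa$ under a disturbance of norm at most $\rho$, and it lies in $\Phi^{-\rho}$. The run $(x,u)$ is within $\eta$ of it, and therefore lies in $\Phi^{-\rho/2}$.

*A nearby witness.* Fix $T\ge K$ and put $N=T-K+j$. Reset all keys from time $N$ on to zero. This leaves $x_0,\dots,x_N$ unchanged, and gives $y_k=x_k$ and $\tilde d_k=d_k$ for $k\ge N$.

Let $y'$ be a witness for this $y$ and for $T$, under this $\tilde d$. Put $\Delta_k=\max_{i\le k}\|y_i-y_i'\|$. Then $\Delta_{N-j}\le\delta$ and
$$
\Delta_{k+1}\le\ell(1+L)\Delta_k\le2\ell L\,\Delta_k . \tag{7}
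$$
By (6), $\Delta_N\le\eta\,\ell^{-(K-j)}$. If $j\ge1$, we also have $L\Delta_{N-1}\le\eta$.

*Switching to the witness.* Define $x'$ by following $x$ up to time $N$ and then applying $u_k'=\kappa_k(y_0',\dots,y_k')$ under $d$. From time $N$ on, $x'$ and $y'$ have the same inputs and disturbances. Hence
$$
\|x_k'-y_k'\|\le\ell^{k-N}\Delta_N\le\eta\qquad(N\le k\le T).
$$
Since $y_T'\notin\mathbb S^\rho$, we obtain $x_T'\notin\mathbb S^{\rho/2}$.

It remains to realize these inputs by keys at times $N\le k<T$. Take $w_k'=(y_k'-x_k')/\eta$, which has norm at most $1$. The virtual history becomes $(y_0,\dots,y_{N-1},y_N',\dots,y_k')$; for $N=0$ this uses $y_0'\in X_0$. Take
$$
v_k'=\frac{u_k'-\kappa_k(y_0,\dots,y_{N-1},y_N',\dots,y_k')}{\eta}.
$$
If $\kappa$ is memoryless, then $v_k'=0$. Otherwise $j\ge1$, and $\|v_k'\|\le L\Delta_{N-1}/\eta\le1$. These keys produce the inputs $u_k'$, as required. $\blacksquare$

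Combining the two directions gives the main result.

**Theorem 3.** Consider the plant (1) under Assumption 1, with any task and any secret. Let $K\ge1$ and $r=r(K)$.

1. If $1\le r\le K$, there are $\rho_0,L_0,C>0$ such that, for $0<\rho\le\rho_0$ and $L\ge L_0$,
$$
\boxed{\ \frac{\rho}{6\,\ell^{K+1}}\,(2L)^{-(K-r+1)}\ \le\ \delta^*(K,L,\rho)\ \le\ C\,L^{-(K-r+1)}\ }
$$
2. If $r=0$, then $\delta^*(K,L,\rho)=0$ for all small $\rho$ and large $L$.
3. If $r=\infty$, then $\delta^*(K,L,\rho)\ge\rho/(12\ell^{K+1}L)$ for all $\rho>0$ and $L\ge1$.

The same statements hold when both $r$ and $\delta^*$ are defined using only memoryless controllers. In that case the bound in statement 3 improves to $\rho/(6\ell^{K+1})$, independently of $L$.

*Proof.* In statement 1, the upper bound is Theorem 1, since an enforcing controller remains enforcing when $\rho$ is decreased. If the lower bound failed, Theorem 2 with $j=K-r+1$ would give an evasive controller with reaction time $r-1$. This contradicts the minimality of $r$.

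In statement 2, every run of the evasive controller avoids $\mathbb S^\rho$ from time $K$ on, so we may fix all keys at zero. Statement 3 follows from Theorem 2 with $j=1$, or with $j=0$ in the memoryless case. All the constructions preserve memorylessness. $\blacksquare$

One can also fix the gain and ask how much warning a better sensor gives the intruder. Suppose that the task forces the secret and that $r(K_0)<\infty$ for some $K_0$. Fix a small $\rho$ and a large $L$. As $\delta\to0$, the least enforceable lead time satisfies
$$
\frac{\log(\rho/\delta)}{\log(2\ell L)}\ \le\ K(\delta)\ \le\ \frac{\log(1/\delta)}{\log(bL/8)}+O(1).
$$
The upper bound is Theorem 1, and one feedback attains it for all $\delta$. The lower bound follows from (7), because a witness for an actual visit must move from distance at most $\delta$ to distance more than $\rho$ in $K$ steps.

### B. Impossibility for Symbolic Controllers

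Synthesis on a grid abstraction typically produces a controller that reads only the grid cell of the state. We call a controller *symbolic* if, for some $\eta>0$, each $u_k$ is a function of the cells $\lfloor x_0/\eta\rfloor,\dots,\lfloor x_k/\eta\rfloor$. Its memory is unrestricted. Such controllers are generally discontinuous, so Theorem 3 does not cover them. The counting argument below is in the spirit of genericity results for piecewise contractions [17].

**Theorem 4.** Suppose that the task forces the secret. Suppose also that any two runs with the same inputs and disturbance satisfy $\|x_k-x_k'\|\le\beta_k$, where $\sum_k\beta_k<\infty$. Then no symbolic controller is $(K,\delta,\rho)$-enforcing with $\delta<\rho$, for any $K$ and any grid size.

*Proof.* Fix a symbolic controller. We first choose a disturbance under which only finitely many infinite cell sequences occur.

Suppose $d_0,\dots,d_{k-1}$ have been chosen. Let $\nu_k$ be the number of cell sequences occurring up to time $k$; note that $\nu_0<\infty$. Runs sharing such a sequence receive the same inputs through time $k$. Their points $f(x_k,u_k)$ therefore lie in a cube of side $\beta_{k+1}$.

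Draw $d_k$ uniformly from $[-\rho,\rho]^n$. In each coordinate, the expected number of points of $\eta\mathbb Z$ in the translated side of this cube is at most $a\beta_{k+1}$, where $a=1/\eta+1/(2\rho)$. The coordinates are independent. Hence some choice of $d_k$ gives
$$
\nu_{k+1}\le(1+a\beta_{k+1})^n\,\nu_k .
$$
By summability, $\nu_k$ is bounded. So finitely many infinite cell sequences occur under this $d$.

Suppose the controller is enforcing, and take a run $x$ under $d$. For each of the infinitely many $T\ge K$ with $x_T\in\mathbb S$, choose a witness $x^{(T)}$. Infinitely many witnesses share one cell sequence, and hence one input sequence. Among their indices choose $T$ with $\beta_T<\rho-\delta$, and then $T'\ge T+K$. We obtain
$$
\rho<\|x_T-x_T^{(T)}\|\le\|x_T-x_T^{(T')}\|+\beta_T\le\delta+\beta_T<\rho,
$$
a contradiction. $\blacksquare$

## V. Computation of the Reaction Time

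In this section the task is $(x_k,u_k)\in Q$ for all $k$, where $Q$ is compact. Assumption 1 is not needed. For $\varepsilon>0$ and $W\subseteq\mathbb R^n$, define
$$
\operatorname{Pre}_\varepsilon(W)=\{x:\ \exists u,\ (x,u)\in Q^{-\varepsilon},\ f(x,u)\in W^{-\varepsilon}\},
$$
$$
R_0(W)=W\setminus\mathbb S,\qquad R_{i+1}(W)=W\cap\operatorname{Pre}_\varepsilon(R_i(W)).
$$
For $1\le r\le K$, we say that *condition $\mathrm F(K,r)$* holds if some $\varepsilon>0$ and some $W$ satisfy
$$
R_r(W)=W,\qquad X_0\subseteq\operatorname{Pre}_\varepsilon^{\,K-r}(W). \tag{8}
$$
This condition lives in the state space of the plant and involves no state estimates.

**Theorem 5.** Let $1\le r\le K$.

1. For any Lipschitz plant, if $\mathrm F(K,K)$ holds, then there are $\rho>0$ and a possibly discontinuous controller that is $(K,\delta,\rho)$-enforcing for every $\delta>0$. If it fails, then no controller is $(K,\delta,\rho)$-enforcing with $\delta\le\rho/(4\ell^K)$.
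2. If $r(K)\le r$, then $\mathrm F(K,r)$ holds. The converse is true, with a memoryless keyed controller, when $f$ is linear and both $Q$ and $\mathbb R^n\setminus\mathbb S$ are convex.

*Proof of necessity.* We treat both statements together, with $r=K$ in the first. Take an enforcing controller with $\delta\le\rho/(4\ell^K)$, or a $(K,r,\rho)$-evasive keyed controller. Let $W$ be the set of states visited at times at least $K-r$ by its runs with $\|d\|\le\rho$. Put $\varepsilon=\rho/(4r\ell^r)$. Backward induction along these runs gives the inclusion in (8).

Let $x\in W$ be visited at time $N\ge K-r$. Set the disturbance to zero from time $N$ on, and take a witness or an evasive continuation for $T=N+r$. This gives an undisturbed path $y_0,\dots,y_r$, with inputs $u_i$, such that
$$
\|y_0-x\|\le\rho/(4\ell^r),\qquad (y_i,u_i)\in Q^{-\rho}\ \ (i<r),\qquad y_r\notin\mathbb S^\rho .
$$
Moreover $y_{i+1}\in W^{-\rho}$, because the disturbance at that step could instead be any vector of norm at most $\rho$.

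Apply the same inputs from $x$, with arbitrary disturbances of norm at most $\varepsilon$. Every resulting path stays within $\rho/4+r\ell^r\varepsilon=\rho/2$ of $y$. Its state–input pairs lie in $Q^{-\varepsilon}$, its states lie in $W$, and it ends outside $\mathbb S$. Backward induction gives $x\in R_r(W)$.

*Proof of sufficiency.* Assume (8), write $R_i=R_i(W)$, and put $\rho=\varepsilon/5$. Note that $W\subseteq\operatorname{Pre}_\varepsilon(W)$.

For $x\in R_{i+1}$, call an input *preferred* if it certifies $x\in\operatorname{Pre}_\varepsilon(R_i)$. Under a disturbance of norm at most $\rho$, any input within $\varepsilon/(2\ell)$ of a preferred one leads into $R_i^{-3\varepsilon/10}$. So $r$ such inputs lead from any point of $W=R_r$ to a point outside $\mathbb S^\rho$.

*Statement 1.* Call $u\in\mathbb Q^m$ *admissible* at $x$ if $(x,u)$ is interior to $Q^{-\varepsilon/2}$ and $f(x,u)$ is interior to $W^{-\varepsilon/2}$. This is an open condition on $x$. Rational inputs close enough to a preferred input are admissible, so every $x\in W$ has an admissible input.

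Assign pairwise disjoint dense subsets of $X_0$ to the countably many finite words over $\mathbb Q^m$. Give all remaining points the empty word. At time $k$, the controller applies letter $k$ of the word of $x_0$ if that letter exists and is admissible. Otherwise it applies the first admissible input in a fixed enumeration. For $\|d\|\le\rho$, all runs stay in $W$ and lie in $\Phi^{-\rho}$.

Given a run and $T\ge K$, form a word from its first $T-K$ inputs, followed by $K$ admissible inputs that lead outside $\mathbb S^\rho$. Choose $x_0'$ carrying this word. If $x_0'$ is close enough to $x_0$, then by continuity all letters remain admissible and the resulting run is a witness at precision $\delta$.

*Statement 2.* The operators $R_i$ and $\operatorname{Pre}_\varepsilon$ are monotone and now preserve convexity. We may therefore replace $W$ by its convex hull. Put
$$
V_k=\operatorname{Pre}_\varepsilon^{\max\{K-r-k,\,0\}}(W),\qquad
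H_k=\{(x,u)\in Q^{-\varepsilon}:f(x,u)\in V_{k+1}^{-\varepsilon}\}.
$$
There are finitely many distinct pairs $(V_k,H_k)$. Each $H_k$ is bounded and convex, and its projection onto the states contains $V_k$.

Let $\mu=\varepsilon/(4\ell)$. Choose a $\mu$-net $(x^a,u^a)_{a=1}^p$ in $H_k$, with the same $p$ for all $k$. Choose $\tau>0$ with $p\tau\operatorname{diam}Q\le\mu$. For $x\in V_k$, define
$$
g_k(x,w)=\frac{\sum_a\omega_au^a}{\sum_a\omega_a},\qquad
\omega_a=\max\{0,\,2\mu-\|x-x^a\|\}\,(1+w_a+\tau).
$$
The denominator is at least $\mu\tau$. Hence these maps are uniformly Lipschitz, and we extend them coordinatewise to Lipschitz maps defined for all $x$.

The same convex combination $\bar x$ of the points $x^a$ satisfies $(\bar x,g_k)\in H_k$ and $\|\bar x-x\|\le2\mu$. Thus $(x,g_k)\in Q^{-\varepsilon/2}$ and $f(x,g_k)\in V_{k+1}^{-\varepsilon/2}$. For $\|d\|\le\rho$, every run therefore satisfies $x_k\in V_k$ and lies in $\Phi^{-\rho}$.

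Finally, let $k\ge K-r$ and let $u$ be preferred at $x$. Then $(x,u)\in H_k$. Pick a net point $(x^a,u^a)$ within $\mu$ of it, set $w_a=1$, and set all other key components to $-1$. Then $\omega_a\ge2\mu$, and every other weight is at most $2\mu\tau$. So
$$
\|g_k-u\|\le p\tau\operatorname{diam}Q+\mu\le\varepsilon/(2\ell).
$$
The keys can thus imitate preferred inputs closely enough, and $g$ is $(K,r,\rho)$-evasive. $\blacksquare$

The controller in statement 1 reads an unbounded amount of information from $x_0$ at once. It settles feasibility, and it also shows why a bound on the gain is needed to make the cost of determinism meaningful.

Condition (8) can be tested when $f$ is linear and both $Q$ and $\mathbb R^n\setminus\mathbb S$ are closed polyhedra, all with rational data. The procedure is the usual one for controlled invariant sets [18]. Iterate $W\leftarrow R_r(W)$ from the projection of $Q$. The iterates are decreasing polytopes and contain every fixed point. By compactness, some iterate is empty or lies within $\varepsilon/(2\ell)$ of the next one. By the Lipschitz bound, that iterate is a fixed point for $\varepsilon/2$. Checking the inclusion in (8) then either certifies the condition for $\varepsilon/2$ or refutes it for $\varepsilon$.

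## VI. Example

We take the scalar dynamics used in [1] and give it a supply task:
$$
x_{k+1}=0.2x_k+u_k+d_k,\qquad X_0=[0,3],\qquad \mathbb S=(1,\infty),
$$
$$
Q=\{(x,u):\ |x|\le4,\ |u|\le4,\ 1.2x+u\ge2\}.
$$
Here $\ell=b=1$. The state is an amount delivered, and the times of large deliveries are secret. A run in $\Phi^{-\rho}$ with $\|d\|\le\rho$ satisfies $x_k+x_{k+1}\ge2+1.2\rho$. So one of any two consecutive states is secret, and the task forces the secret.

Let $\operatorname{sat}$ be the projection onto $[0,3]$, and consider
$$
g(x,w)=3-0.2x-\tfrac12(1+w)\operatorname{sat}(x).
$$
For $\|d\|\le0.1$, its runs satisfy $x\in[-0.1,3.1]$, $u\in[-0.62,3.02]$ and $1.2x+u\ge2.9$. They therefore lie in $\Phi^{-0.1}$. The keys $w_{T-2}=-1$ and $w_{T-1}=1$ give $x_{T-1}\ge2.9$ and $x_T\le0.2$. Hence $r(K)\le2$ for $K\ge2$.

A reaction time of at most one would allow a controller to avoid the secret at $T$ and then again at $T+1$, which violates the task. Thus $r(K)=2$, although the input acts on the state in a single step. We draw three conclusions for each fixed small margin $\rho$.

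- For $K=1$, the same argument shows that $\mathrm F(1,1)$ fails. By Theorem 5, no controller withstands $\delta\le\rho/4$.
- For $K\ge2$, the least gain is $\Theta(\delta^{-1/(K-1)})$ as $\delta\to0$, by Theorem 3. The static feedback $u=g(x,\Gamma(Mx))+\sigma Z(Mx)$ attains this order, and memory cannot improve it.
- Theorem 4 applies with $\beta_k=3\cdot0.2^k$. No symbolic controller withstands $\delta<\rho$, for any $K$ or grid size.

## VII. Conclusion

For Lipschitz plants with a monotone input direction, we determined the cost of robustly hiding an intention with a public deterministic controller from an intruder who measures the full state. When the reaction time satisfies $1\le r\le K$, a gain of order $\delta^{-1/(K-r+1)}$ is necessary and sufficient, whatever the task. We also showed that deterministic grid-based controllers cannot robustly hide forced visits at fine precision on exponentially incrementally stable plants, and we gave a fixed-point test for constraint tasks.

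The lower bounds rely on full-state measurement and on secrecy under every small known disturbance. The optimal gain under partial outputs remains open. So does a probabilistic version of the guarantee, since pre-opacity rules out certain prediction but does not bound the intruder's confidence.
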